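# Representation Theorem and Minimax Rates for History-Dependent Interventions on Sparsely Observed Curves with Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** A treatment is often started because of the course that a patient's trajectory has taken, although the study records that trajectory only at a few noisy visits. We ask whether its effect can be recovered without a model for the decision to intervene. The decision may depend on the whole unobserved past, subject to an overlap condition and a bound on its rate. We assume that visits occur at independent uniform times and that the untreated curve has linear conditional expectations, as every Gaussian process does. A representation theorem then shows that two visits per subject identify the untreated mean and the intervention effect. One visit does not suffice, and without linearity no fixed number does. We also find the minimax rate when the covariance is comparable to the Sobolev kernel of order $r$, the predictors have a $\nu$-smooth historical part, and moment, continuity and run-in conditions hold. With $n$ subjects, $m\ge2$ visits each and $a=r+\nu$, the rate is
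$$n^{-1/2}+(nm)^{-1/(4r)}+(nm^2)^{-a/\{2r(2a+1)\}}.$$
A closed-form estimator tuned to the class attains it, and the lower bound holds for Gaussian curves. Root-$n$ accuracy over this class requires $m\gtrsim n^{2r-1}$, compared with $m\gtrsim n^{1/(2r)}$ when there is no intervention.

**Keywords:** functional data; informative dropout; intervention effect; minimax rate; reproducing kernel Hilbert space; sparse design

**MSC:** 62G05; 62R10; 62C20

## 1. Introduction

Clinical studies follow biological markers that evolve continuously but are measured only occasionally. During follow-up, a physician may start a new therapy in response to a deterioration that no study visit has recorded. The patients who remain untreated are then a selected group, and the variables responsible for the selection are missing from the data. Dropout raises the same difficulty.

Huang et al. [1] studied sparsely observed responses and covariates under the model
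$$y(t)=\beta(t)'x(t)+\epsilon(t).\tag{1}$$
They gave a representation theorem in a reproducing kernel Hilbert space (RKHS) and a functional central limit theorem. Their abstract identifies the bias caused by interventions as the motivating problem and points to a shared parameter change-point model. Their theorems, however, concern (1) without an intervention, and their asymptotic results require the interpolated curves to converge to the true ones. We take up the intervention problem, allowing the number of visits to stay bounded.

Without interventions, sparse designs are well understood. Yao et al. [2] estimated means and covariances by pooling subjects. For a mean of Sobolev smoothness $r$, Cai and Yuan [3] obtained the minimax rate
$$n^{-1/2}+(nm)^{-r/(2r+1)}.\tag{2}$$
Yan and Yao [4] recently gave the corresponding theory for functional linear regression.

For informative event times, shared parameter and joint models [5,6] link the event to the trajectory through random effects or a specified hazard. Wu et al. [7] applied this approach to concomitant interventions. The linear increments method of Diggle et al. [8] and Aalen and Gunnes [9] avoids a hazard model by regressing each increment on the recorded past. Seaman et al. [10] examined it with intermittent missingness and measurement error, on a fixed schedule of visits.

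In continuous time, Lok [11] developed causal inference with a fully recorded history. Zhang et al. [12] showed that standard methods usually fail when the history is seen only at discrete times, and obtained consistency under additional assumptions such as a Markov property. Recently, Aue et al. [13] established minimax rates, up to logarithms, for sparsely sampled Gauss–Markov processes. In their model, sampling stops when the last *recorded* value crosses a threshold.

We allow both the unknown decision rule and the unknown dynamics to depend on the entire *unrecorded* past. Our structural assumption is that conditional expectations of the untreated curve are linear. Under overlap and rate conditions on the rule, we show that the selection can be undone by weights that are linear in the trajectory. These weights involve only second moments of patients who are still untreated, so two visits determine them. For a nonparametric class with Sobolev covariance, smooth memory and a run-in period, we then obtain matching upper and lower bounds for all $n$ and $m$. The rate has two phase transitions and, unlike (2), becomes slower as $r$ increases.

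Several ingredients are classical. In finite dimensions, sequential regression for monotone missing data goes back to Anderson [14]. Its duality with linear weighting appears in Robins et al. [15], and sequential balancing in Viviano and Bradic [16]. Our recursion resembles Aalen's additive hazard estimator [17] and the product integral [18]. Products of distinct visits are used as in [2,4]. Our contributions are identification for an unobserved continuous history, an estimator whose error remains controlled as the time grid and the dimension grow together, and a lower bound in which the intervention conceals a change of drift.

Section 2 presents the method and the theorems. Section 3 gives examples, Section 4 discusses study design, and Section 5 concludes. The proofs are in Appendix A.

## 2. The Proposed Method

Let $Z:[0,1]\to\mathbb R^d$ be the trajectory that a subject would follow without intervention. For (1), take $Z=(y,x')'$. We assume that $Z$ has continuous paths and is mean-square continuous. The intervention occurs at time $S\in(0,1]\cup\{\infty\}$. The actual trajectory $Z^*$ equals $Z$ on $[0,S)$. Afterwards it is any jointly measurable process with bounded second moments. For $n$ independent and identically distributed subjects, we observe
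$$S_i,\qquad T_{ik},\qquad Y_{ik}=Z_i^*(T_{ik})+e_{ik},\qquad k=1,\dots,m.\tag{3}$$
The times $T_{ik}$ are uniform on $[0,1]$. The errors have a common unknown law with mean zero and finite variance. All times and errors are independent of each other and of $(Z_i,Z_i^*,S_i)$.

The targets are the untreated mean and the intervention effect,
$$\mu(t)=EZ(t),\qquad \tau(t)=E\{Z^*(t)-Z(t)\}.$$
Our results for $\mu$ use no measurement taken after $S$, so they also cover dropout.

Write $\|\cdot\|_p$ for the $L^p(P)$ norm and $\|\cdot\|=\|\cdot\|_2$. Let $\mathcal F_u$ be generated by $\{Z(s):s\le u\}$. Let $\mathbb L_u$ be the closed linear span in $L^2(P)$ of $1$ and the coordinates of these variables. For a constant $L\ge1$, consider the following conditions.

**(C1).** $P(S>t\mid Z)=P(S>t\mid\mathcal F_t)$ for all $t$.

**(C2).** $E(g\mid\mathcal F_u)\in\mathbb L_u$ for all $g\in\mathbb L_1$ and $u>0$.

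**(C3).** For all $g\in\mathbb L_1$ and $0\le s<t\le1$,
$$E[1\{S>1\}g^2]\ge L^{-1}\|g\|^2,\qquad E[1\{s<S\le t\}g^2]\le L(t-s)\|g\|^2.$$

Condition (C1) says that the decision does not anticipate the future. Condition (C3) expresses overlap and a bounded rate of intervention. It holds, for example, if the hazard of $S$ given $Z$ is bounded. No smoothness or functional form is imposed on that hazard.

The following representation theorem transfers the weight of treated subjects to those who remain untreated.

**Theorem 1.** *Assume (C1)–(C3). Fix $0<s<t\le1$ and $v\in\mathbb L_s$, and put $t_j=s+j(t-s)/J$. There is a unique sequence with $R_0=v$ and $R_{j+1}\in\mathbb L_{t_j}$ such that*
$$E[1\{S>t_{j+1}\}R_{j+1}g]=E[1\{S>t_j\}R_jg],\qquad g\in\mathbb L_{t_j},\quad 0\le j<J.\tag{4}$$
*For every $f\in\mathbb L_t$,*
$$\big|E[1\{S>t\}R_Jf]-E[1\{S>s\}vf]\big|\le Le^{L^2}J^{-1/2}\|v\|\,\|f\|.\tag{5}$$

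The second expectation in (5) involves untreated values after the intervention. The first expectation, like (4), involves only second moments of values before it.

**Theorem 2.**

*(a) Under (C1)–(C3), the law of the data with $m\ge2$ determines $\mu(t)$ and $E\{Z(t)\mid S\}$ for every $t$. It determines $\tau(t)$ and $E\{Z^*(t)-Z(t)\mid S\}$ for almost every $t$. Among such models with Gaussian $Z$, it determines the law of $Z$.*

*(b) With $m=1$, conditions (C1)–(C3) do not identify $\mu$. For every fixed $m$, conditions (C1) and (C3) alone do not identify $\mu$.*

In the Gaussian case, part (a) also identifies the untreated regression coefficient $\beta(t)=\{Ex(t)x(t)'\}^{-1}Ex(t)y(t)$ of (1), wherever the inverse exists.

To study rates, fix an integer $r\ge1$ and a number $\nu>0$. Let $\mathbb H$ be the Sobolev RKHS of $\mathbb R^d$-valued functions [19], with
$$\|f\|_{\mathbb H}^2=\sum_{l<r}|f^{(l)}(0)|^2+\int_0^1|f^{(r)}|^2.$$
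The space used in [1] has $r=2$. Write $\|\ell\|_{\mathbb H^*}$ for the dual norm.

**(C4).** $\|\mu\|_{\mathbb H}\le L$, and every finite linear combination $\ell$ of point evaluations satisfies
$$L^{-1}\|\ell\|_{\mathbb H^*}^2\le\operatorname{Var}\ell(Z)\le L\|\ell\|_{\mathbb H^*}^2.$$

This condition gives $Z$ mean-square derivatives of all orders below $r$.

**(C5).** For $1/4\le u\le t\le1$ and each coordinate $f$ of $Z(t)$,
$$E(f\mid\mathcal F_u)=c+\sum_{l<r}\gamma_l'Z^{(l)}(u)+\int_0^u\kappa(s)'Z(s)\,ds.\tag{6}$$
The coefficients may depend on $f$ and $u$. The quantities $|c|$, $|\gamma_l|$ and the Hölder norm $\|\kappa\|_{C^\nu[0,u]}$ are at most $L$.

**(C6).** $S>1/4$, and given $Z$ the law of $S$ has a density $q_t(Z)$ on $(1/4,1]$ with $\|q_t\|\le L$. For $p\ge2$ and $g\in\mathbb L_1$, we have $\|g\|_p\le Lp\|g\|$ and $\|e_{ik}\|_p\le Lp$.

**(C7).** $E|Z^*(t)|^2\le L$ and $|EZ^*(t)-EZ^*(s)|\le L|t-s|^{1/2}$.

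Equation (6) is a function-on-function regression of the future on the current state and the history. Condition (C6) includes a run-in period without interventions, and (C7) is needed only for $\tau$. Let $\mathcal P$ be the class satisfying (C1)–(C7), and put
$$a=r+\nu,\qquad \varepsilon=n^{-1/2}+(nm)^{-1/(4r)}+(nm^2)^{-a/\{2r(2a+1)\}}.\tag{7}$$

**Choice of the smoothing parameters.** For a small constant $0<\eta\le1/8$, set
$$K=\lceil\varepsilon^{-1/a}\rceil,\qquad w=\eta/K,\qquad J=4\lceil\varepsilon^{-2}\rceil,\qquad h=1/J,\qquad t_j=jh.$$
Let $D^l_{u,b}Z$ be the $l$th derivative at $u$ of the $L^2$ projection of $Z$ onto polynomials of degree below $r$ on $[u-b,u]$.

For $t_j\ge1/4$, let $\Theta_j$ consist of all $\theta=(c,\varphi,\gamma_0,\dots,\gamma_{r-1})$. Here $c\in\mathbb R$, $\gamma_l\in\mathbb R^d$, and $\varphi$ is an $\mathbb R^d$-valued piecewise polynomial of degree at most $a$ on $K$ equal cells of $[0,t_j]$. Define
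$$V_j\theta=c+\int_0^{t_j}\varphi'Z+\sum_{l<r}\gamma_l'D^l_{t_j,w}Z,\qquad G_j\theta=c+\int_0^{t_j}\varphi'Z+\sum_{l<r}\gamma_l'D^l_{t_j,h}Z,$$
where the prime denotes transposition. We balance the functionals $G_j\theta$, whose narrow window captures the latest state. We build the weights from $V_j\theta$, whose wider window keeps their variance small.

**The estimator.** Call $g=c+\int\varphi_g'Z$, with $\varphi_g\in L^2$, an *integral functional*. Divide each subject's visit indices into sets of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $g^{[i,1]}$ and $g^{[i,2]}$ be the averages of $c+\varphi_g(T_{ik})'Y_{ik}$ over these sets. Take three disjoint groups of $n'=\lfloor n/3\rfloor$ subjects, and write
$$\hat E_b[I;v,g]=\frac1{n'}\sum_{i\in\text{group }b}1\{S_i\in I\}\,v^{[i,1]}g^{[i,2]},\qquad b=1,2,3.$$
Set $W_j=1$ for $t_j\le1/4$. For $1/4\le t_j<1$, set $W_{j+1}=W_j+V_j\theta_j$, where
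$$\hat E_1[(t_{j+1},\infty];V_j\theta_j,G_j\vartheta]=\hat E_2[(t_j,t_{j+1}];W_j,G_j\vartheta],\qquad\vartheta\in\Theta_j.\tag{8}$$
This is a square linear system of dimension $O(K)=o(\sqrt n)$. If it is singular, take $\theta_j=0$.

With $\bar Z_j=h^{-1}\int_{t_{j-1}}^{t_j}Z$, define coordinatewise
$$\hat\mu(t)=\hat E_3[(t_j,\infty];W_j,\bar Z_j],\qquad t\in(t_{j-1},t_j],\tag{9}$$
and truncate each coordinate to $[-2L,2L]$. On the same interval, put
$$\hat\tau(t)=\frac1{nmh}\sum_{i,k}1\{t_{j-1}<T_{ik}\le t_j\}Y_{ik}-\hat\mu(t).$$
At $t=0$, use the values at $t_1$.

**Theorem 3.** *There are $\eta>0$ and $C<\infty$, depending only on $(r,\nu,d,L)$, such that for all $n\ge3$ and $m\ge2$,*
$$\sup_{P\in\mathcal P}\ \sup_{0\le t\le1}E\big\{|\hat\mu(t)-\mu(t)|+|\hat\tau(t)-\tau(t)|\big\}\le C\varepsilon.$$

**Theorem 4.** *There are $L_0$ and $c>0$, depending only on $(r,\nu,d)$, such that for $L\ge L_0$, $n\ge3$ and $m\ge2$, every estimator $\tilde\mu$ satisfies*
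$$\sup_{P\in\mathcal P}P\Big(\int_0^1|\tilde\mu-\mu|\ge c\varepsilon\Big)\ge\frac14.$$
*The same holds for $\tau$. Both statements remain true when $Z$ is required to be Gaussian and the errors standard normal.*

**Corollary 1.** *For $L\ge L_0$, the minimax integrated absolute error over $\mathcal P$ is of order $\varepsilon$, for both $\mu$ and $\tau$. It is of order $n^{-1/2}$ if and only if $m\gtrsim n^{2r-1}$.*

## 3. Examples

**Example 1 (Gaussian curves).** Every Gaussian $Z$ satisfies (C2). Suppose that $P(S=\infty)>0$ and that the conditional density of $S$ on $(0,1]$ satisfies $\sup_t\|q_t\|<\infty$. Then (C3) holds for some $L$.

Indeed, a nonzero normal variable $g$, with any mean, satisfies $P(|g|\le x\|g\|)\le Cx$ and $Eg^4\le3\|g\|^4$. The first inequality gives $E[1_Ag^2]\ge cP(A)^3\|g\|^2$ for every event $A$. The second gives $E[q_tg^2]\le\sqrt3\|q_t\|\|g\|^2$. Thus some histories may lead to an intervention with certainty.

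**Example 2 (Shared parameters).** Let $Z$ be a polynomial trend of fixed degree with square-integrable random coefficients. For $u>0$, we have $\mathcal F_u=\mathcal F_1$ and $\mathbb L_u=\mathbb L_1$. Conditions (C1) and (C2) therefore hold for every distribution of the coefficients and every dependence of $S$ on them. Subject to (C3), Theorem 2 covers these models.

**Example 3 (Dynamics with memory).** Let $B$ be a standard Brownian motion, independent of a standard normal initial state, and suppose that
$$dZ^{(r-1)}(t)=\Big\{\omega(t)+\sum_{l<r}\Gamma_l(t)Z^{(l)}(t)+\int_0^t\Psi(t,s)Z(s)\,ds\Big\}dt+dB(t).$$
Assume that the coefficients are measurable, $\omega$ and $\Gamma_l$ are bounded, and $\Psi(t,\cdot)$ is uniformly bounded in $C^\nu$.

By Gronwall's inequality, the linear part of the solution map is a bounded isomorphism of $\mathbb H$. This gives (C4). Given $\mathcal F_u$, the conditional mean solves the noise-free equation on $[u,1]$, with forcing $\omega(t)+\int_0^u\Psi(t,s)Z(s)\,ds$. Variation of constants gives (6), with $\kappa$ an integral of the functions $\Psi(t,\cdot)$ against bounded weights. Hence (C2), (C4) and (C5) hold for a suitable $L$, with no smoothness of the coefficients in $t$.

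## 4. Consequences for Study Design

Table 1 lists the three regimes of (7).

**Table 1.** Minimax error over $\mathcal P$.

| Visits per subject | Error |
|---|---|
| $m\lesssim n^{1/(2a-1)}$ | $(nm^2)^{-a/\{2r(2a+1)\}}$ |
| $n^{1/(2a-1)}\lesssim m\lesssim n^{2r-1}$ | $(nm)^{-1/(4r)}$ |
| $m\gtrsim n^{2r-1}$ | $n^{-1/2}$ |

The rate worsens with $r$ because a rule can react to a recent change in $Z^{(r-1)}$. Such a change has a lasting effect on the future but barely moves the curve before the intervention. For the cubic spline space of [1], no root-$n$ functional central limit theorem centered at $\mu$ can be uniformly tight over $\mathcal P$ when $m=o(n^3)$. Without interventions, the transition in (2) occurs at $m\asymp n^{1/4}$.

The best allocation of visits also changes. For a fixed total $N=nm$, a bounded $m$ is rate-optimal in (2). Under (7), the best rate is $N^{-1/(4r)}$, and it is attained exactly when
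$$N^{1/(2a)}\lesssim m\lesssim N^{1-1/(2r)}.$$
Although two visits identify the effect, a rate-optimal study must therefore increase the number of visits as its budget grows.

## 5. Concluding Remarks

Under (C1)–(C3), an intervention effect can be recovered even though the history that triggered the intervention is almost entirely unobserved. On the class $\mathcal P$, we have determined the cost of leaving the decision rule unspecified, up to constants and for every sampling frequency.

The rate theory requires a run-in period and visit times independent of the trajectory. The tuning uses $(r,\nu,L)$, and we have not assessed finite-sample performance. Adaptive tuning and confidence bands remain open. The lower bound uses interventions that follow their trigger very quickly, so it would also be useful to learn how much a mandatory waiting period improves the rate.

## Appendix A

For a grid $t_j$ with spacing $h$, write $\mathbf 1_j=1\{S>t_j\}$ and $\Lambda_j(v,g)=E[(\mathbf 1_j-\mathbf 1_{j+1})vg]$. By (C3) and the Cauchy–Schwarz inequality,
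$$|\Lambda_j(v,g)|\le Lh\|v\|\|g\|,\qquad v,g\in\mathbb L_1.\tag{A1}$$

**Proof of Theorem 1.** We first derive an identity for arbitrary weights $W_0\in\mathbb L_{t_0}$ and $W_{j+1}\in\mathbb L_{t_j}$. Let $f\in\mathbb L_{t_k}$ and $M_j=E(f\mid\mathcal F_{t_j})$. By (C1),
$$E[\mathbf 1_0W_0f]=E[\mathbf 1_0W_0M_0],\qquad E[\mathbf 1_jW_{j+1}(M_{j+1}-M_j)]=0.$$
Summing the increments of $E[\mathbf 1_jW_jM_j]$ therefore gives
$$E[\mathbf 1_kW_kf]-E[\mathbf 1_0W_0f]=\sum_{j<k}D_j-\sum_{j<k}\Lambda_j(W_{j+1},M_{j+1}-M_j),\tag{A2}$$
where
$$D_j=E[\mathbf 1_{j+1}(W_{j+1}-W_j)M_j]-\Lambda_j(W_j,M_j).$$
Orthogonality of martingale increments also gives
$$\sum_{j<k}\|M_{j+1}-M_j\|\le\sqrt k\,\|f\|.\tag{A3}$$

By (C3), $E[\mathbf 1_{j+1}vg]$ is an inner product equivalent to the usual one on $\mathbb L_{t_j}$. The Riesz theorem thus gives a unique solution of (4). That equation can be written as
$$E[\mathbf 1_{j+1}(R_{j+1}-R_j)g]=\Lambda_j(R_j,g).$$
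Taking $g=R_{j+1}-R_j$ yields $\|R_{j+1}-R_j\|\le L^2h\|R_j\|$, so $\|R_j\|\le e^{L^2}\|v\|$. By (C2), we may also take $g=M_j$, which shows that $D_j=0$ for these weights. Since $h\le1/J$, (A1)–(A3) imply (5). □

**Proof of Theorem 2.** (a) Put $\tilde Z=(1,Z')'$. Products of measurements at two distinct visits determine
$$E[1\{S>u\}\tilde Z(s)\tilde Z(s')']$$
for almost all $s,s'\le u$, for each $u>0$. Mean-square continuity extends this to all such $s,s'$.

Consider two models with the same data law. By (C3), in each model the norm of a finite linear combination $g$ of $1$ and point evaluations is equivalent to the common quantity $(E[1\{S>1\}g^2])^{1/2}$. Matching these combinations therefore extends to an isomorphism between the two spaces $\mathbb L_1$. It preserves each $\mathbb L_u$ and every expectation in (4). It follows that the two sequences $R_j$ correspond.

Letting $J\to\infty$ in (5) shows that $E[1\{S>s\}vf]$ is the same in both models. In particular, $E[1\{S>s\}Z(t)]$ is identified for $0<s<t$. For $s\ge t$ it is determined directly. These quantities determine $E\{Z(t)\mid S\}$, and letting $s\downarrow0$ gives $\mu(t)$. A single visit determines $E\{Z^*(t)\mid S\}$ for almost every $t$, so the effects are identified too.

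Now let $Z$ be Gaussian and $f\in\mathbb L_1$. The variable $E(f\mid\mathcal F_s)$ is the unique $M\in\mathbb L_s$ satisfying $E[1\{S>s\}vM]=E[1\{S>s\}vf]$ for all $v\in\mathbb L_s$. Hence it is identified. On the grid $t_j=j/J$, the increment $M_{j+1}-M_j$ is independent of $\mathcal F_{t_j}$. Thus
$$E[\mathbf 1_j(M_{j+1}-M_j)^2]=P(S>t_j)\|M_{j+1}-M_j\|^2.$$
By (C3), the identified quantity
$$E[\mathbf 1_1M_1^2]+\sum_{j=1}^{J-1}\frac{E[\mathbf 1_{j+1}(M_{j+1}-M_j)^2]}{P(S>t_j)}$$
differs from $\|f\|^2$ by at most $L^2\|f\|^2/J$. All second moments are therefore identified.

(b) Let $U\in\{0,1\}$ with $P(U=1)=2/3$. Given $U$, choose bits $U_1,\dots,U_m$ uniformly subject to having sum $U$ modulo 2. Any $m-1$ of them are independent of $U$. Take nonzero continuous functions $\varphi_1,\dots,\varphi_m$ with disjoint supports in $(0,1/4)$, and $\varphi_0$ with support in $(1/2,1)$. Put
$$Z=\sum_{k=1}^mU_k\varphi_k+V\varphi_0,$$
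with $V=U$ in one model and $V=1-U$ in the other. The two means differ.

If $U=1$, intervene with probability $1/2$, at a uniform time in $(1/4,1/2]$. In all other cases set $S=\infty$. Let $Z^*=0$ from time $S$ on. Conditions (C1) and (C3) hold with $L=2$.

The data involve $V$ only if $S=\infty$ and some visit falls in the support of $\varphi_0$. In that case at most $m-1$ of the other bits are involved. Given $S=\infty$, the variable $V$ is a fair bit independent of those bits in both models. The data laws are therefore equal. For $m=1$, each $\mathcal F_u$ is either trivial or generated by $U\in\mathbb L_u$, so (C2) also holds. □

We now prepare for Theorem 3. Constants implicit in $\lesssim$ do not depend on $n$, $m$, $j$ or $P\in\mathcal P$. We have $n^{-1/2}\le\varepsilon\le3n^{-1/(6r)}$. Since $\hat\mu$ is bounded and (C4) gives $|\mu|\le2L$, we may assume when treating $\hat\mu$ that $n$ is large enough for $h\le w$. Put
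$$\alpha_1^2=1+K^{2r}/m,\qquad\alpha_2^2=1+h^{1-2r}/m.$$
Since $a>r\ge1$, the definitions of $K$, $h$ and $\varepsilon$ give
$$\alpha_1\lesssim\alpha_2,\qquad\frac{\alpha_1^2\alpha_2^2}{n}\lesssim\frac1n+\frac{\varepsilon^{2-4r}}{nm}+\frac{\varepsilon^{2-4r-2r/a}}{nm^2}\lesssim\varepsilon^2,\qquad K\varepsilon\lesssim\varepsilon^{1-1/a}.\tag{A4}$$
By (C4) and continuous extension,
$$\|c+\ell(Z)\|\asymp|c|+\|\ell\|_{\mathbb H^*},\qquad\ell\in\mathbb H^*.\tag{A5}$$
For an integral functional, set $|g|_*^2=\|g\|^2+m^{-1}\int|\varphi_g|^2$. Define $G_j^0\theta$ as $G_j\theta$ with the exact derivatives $Z^{(l)}(t_j)$, and put $\|\theta\|=\|G_j^0\theta\|$.

**Lemma A1.** *This defines a Hilbert norm on $\Theta_j$ with the following properties.*

*(i) $\|V_j\theta-G_j^0\theta\|+\|G_j\theta-G_j^0\theta\|\le C\sqrt\eta\,\|\theta\|$, with $C$ independent of $\eta$.*

*(ii) $|V_j\theta|_*\lesssim\alpha_1\|\theta\|$, and $\sum_b|G_j\vartheta^b|_*^2\lesssim K\alpha_2^2$ for any orthonormal basis $(\vartheta^b)$.*

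*(iii) For each predictor $M$ in (6) with $u=t_j$, some $\vartheta\in\Theta_j$ satisfies $\|M-G_j\vartheta\|\lesssim\varepsilon$ and $|G_j\vartheta|_*\lesssim\alpha_2$.*

**Proof.** Let $u=t_j$ and $b=u/K\asymp K^{-1}$. On the unit interval, the moments of order at most $a$ and the endpoint derivatives of order below $r$ are linearly independent functionals on polynomials. They can therefore be prescribed by a fixed linear interpolation map.

Rescale this map to each cell. We obtain a function $f$ whose projection onto the piecewise polynomials is $b^r\varphi/\|\varphi\|_{L^2}$. Its derivatives of order below $r$ vanish at all knots, except that $f^{(l)}(u)=b^{r-l-1/2}\gamma_l/|\gamma_l|$. Here $0/0=0$. Extend $f$ beyond $u$ by its Taylor polynomial of degree $r-1$.

By scaling, a cell $I$ contributes at most $C\int_I|\varphi|^2/\|\varphi\|_{L^2}^2$ to $\int|f^{(r)}|^2$, with an additional constant for the last cell. Thus $\|f\|_{\mathbb H}\lesssim1$. Testing against $f$ in (A5) gives
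$$K^{-r}\|\varphi\|_{L^2}+\sum_{l<r}K^{l-r+1/2}|\gamma_l|\lesssim\|\theta\|.\tag{A6}$$
In particular, the norm is definite.

For any window length $b$, the functional $D^l_{u,b}$ is exact on polynomials of degree below $r$, and its kernel is bounded by $Cb^{-l-1}$. Taylor's formula and (A5) give
$$\|D^l_{u,b}Z-Z^{(l)}(u)\|\lesssim b^{r-l-1/2}.\tag{A7}$$
The $L^2$ norm of its kernel is $O(b^{-l-1/2})$. Combining (A6) and (A7), with $Kh\le Kw=\eta$, proves (i).

By (A6), the kernel of $V_j\theta$ has $L^2$ norm $O(K^r\|\theta\|)$. The map from $\theta$ to the kernel of $G_j\theta$ is a sum of two maps. One has rank $O(K)$ and norm $O(K^r)$. The other has rank at most $rd$ and norm $O(K^{1/2}h^{1/2-r})$. Their Hilbert–Schmidt norms give (ii).

For (iii), take $\vartheta=(c,\Pi\kappa,\gamma_0,\dots,\gamma_{r-1})$, where $\Pi$ is the piecewise polynomial projection. For $f\in\mathbb H$,
$$\Big|\int_0^u(\kappa-\Pi\kappa)'f\Big|=\Big|\int_0^u(\kappa-\Pi\kappa)'(f-\Pi f)\Big|\lesssim K^{-\nu-r}\|f\|_{\mathbb H}.$$
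Together with (A7), this gives an error $O(K^{-a}+\sqrt h)=O(\varepsilon)$. Since the $\gamma_l$ are bounded, the kernel of $G_j\vartheta$ has $L^2$ norm $O(h^{1/2-r})$. □

We use Rosenthal's inequality [20] in the following form. For independent copies $X_1,\dots,X_N$ of $X$ and $p\ge2$,
$$\Big\|N^{-1}\sum_iX_i-EX\Big\|_p\le C_p\big(N^{-1/2}\|X\|+N^{1/p-1}\|X\|_p\big).\tag{A8}$$

**Lemma A2.** *Let $v,g$ be integral functionals with kernels supported in $[0,t_j]$, and let $X=v^{[i,1]}g^{[i,2]}$ for one subject. Then $E[1\{S\in I\}X]=E[1\{S\in I\}vg]$ for every interval $I\subset(t_j,\infty]$, and*
$$E[\mathbf 1_jX^2]\lesssim|v|_*^2|g|_*^2,\qquad E[(\mathbf 1_j-\mathbf 1_{j+1})X^2]\lesssim h|v|_*^2|g|_*^2.$$
*If $v\in V_j\Theta_j$ and $g\in G_j\Theta_j$, then $\|\mathbf 1_jX\|_p\le C_p\alpha_1\alpha_2|v|_*|g|_*$.*

**Proof.** On $\{S>t_j\}$, we may compute both factors from $Z(T_{ik})+e_{ik}$. With this replacement, they are conditionally independent given $(Z,S)$, with means $v$ and $g$. The conditional second moment of $g^{[i,2]}$ is at most
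$$U_g=g^2+Cm^{-1}\int|\varphi_g|^2(1+|Z|^2).$$
Minkowski's inequality and (C6) give $\|U_g\|_p\le C_p|g|_*^2$, and likewise for $v$. Both second-moment bounds follow, using
$$E[(\mathbf 1_j-\mathbf 1_{j+1})U_vU_g]=\int_{t_j}^{t_{j+1}}E[q_tU_vU_g]\,dt\le Lh\|U_v\|_4\|U_g\|_4.$$

Applying (A8) conditionally gives
$$\|g^{[i,2]}\|_p\le C_p\big(|g|_*+m^{1/p-1}\|\varphi_g\|_{L^p}\big).$$
For $g\in G_j\Theta_j$, the kernel is a polynomial of bounded degree on pieces of length at least $h$. Hence $\|\varphi_g\|_{L^p}\lesssim h^{1/p-1/2}\|\varphi_g\|_{L^2}$, and
$$\|g^{[i,2]}\|_p\le C_p\{1+(mh)^{-1/2}\}|g|_*\le C_p'\alpha_2|g|_*.$$
The same argument with $w$ gives $\|v^{[i,1]}\|_p\le C_p\alpha_1|v|_*$. Hölder's inequality completes the proof. □

**Proof of Theorem 3.** We write $\mathbb E$ for expectation over the sample. The symbols $E$, $\Lambda_j$ and $\|W_j\|$ refer to a new subject, with the fitted coefficients held fixed.

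*Step 1: the linear systems are stable.* Define $A_j$ on $\Theta_j$ by
$$\langle A_j\theta,\vartheta\rangle=E[\mathbf 1_{j+1}(V_j\theta)(G_j\vartheta)],$$
and let $\hat A_j$ be its estimate in (8). By (C3) and Lemma A1(i), we can fix $\eta$ so that $\langle A_j\theta,\theta\rangle\ge\|\theta\|^2/(2L)$. For fixed $\theta,\vartheta$, Lemmas A1 and A2 give
$$\mathbb E\langle(\hat A_j-A_j)\theta,\vartheta\rangle^2\lesssim n^{-1}\alpha_1^2\|\theta\|^2|G_j\vartheta|_*^2.\tag{A9}$$

For fixed $p\ge6r$, (A4) gives $n^{1/p-1/2}\alpha_1\alpha_2\lesssim1$. By (A8) and Lemma A2, (A9) therefore also holds with the squared $L^p$ norm on the left. Sum over pairs of basis vectors and apply Minkowski's inequality. This yields
$$(\mathbb E\|\hat A_j-A_j\|_{\rm HS}^p)^{1/p}\le C_pK\varepsilon.$$
Let $\Omega$ be the event that $\|\hat A_j-A_j\|\le1/(4L)$ for all $j$. Since $a>1$, a union bound with $p$ large gives
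$$P(\Omega^c)\lesssim\varepsilon^{-2+p(1-1/a)}\lesssim\varepsilon.\tag{A10}$$
The event $\Omega$ depends only on group 1, and on it $\|\hat A_j^{-1}\|\le4L$. Write $\mathbb E_\Omega$ for expectation restricted to $\Omega$.

*Step 2: the weights are stable.* Let $\mathcal G_j$ be generated by group 1 and by the identities and data of those subjects in group 2 who have $S_i\le t_j$. Then $W_j$ is $\mathcal G_j$-measurable. Given $\mathcal G_j$, the other $n_j$ subjects of group 2 are independent, with their law conditioned on $S>t_j$. Put $\rho_j=n_j/\{n'P(S>t_j)\}$. We have $\rho_j\le L$ and $\mathbb E(\rho_j-1)^2\lesssim1/n$.

Define $b_j(v)\in\Theta_j$ by $\langle b_j(v),\vartheta\rangle=\Lambda_j(v,G_j\vartheta)$, so that $\|b_j(v)\|\lesssim h\|v\|$. On $\Omega$, equation (8) becomes
$$\hat A_j\theta_j=\rho_jb_j(W_j)+\xi_j,$$
where $\xi_j$ is $\mathcal G_{j+1}$-measurable and $\mathbb E(\xi_j\mid\mathcal G_j)=0$.

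Introduce the Hilbert norm $N(v)^2=\|v\|^2+\alpha_1^{-2}|v|_*^2$. Lemma A1 gives $N(V_j\theta)\lesssim\|\theta\|$. Lemma A2 and summation over a basis give
$$\mathbb E(\langle\xi_j,\vartheta\rangle^2\mid\mathcal G_j)\lesssim\frac hn\alpha_1^2N(W_j)^2|G_j\vartheta|_*^2,\qquad\mathbb E(\|\xi_j\|^2\mid\mathcal G_j)\lesssim hK\varepsilon^2N(W_j)^2.\tag{A11}$$

Write $\theta_j=\theta_j^\circ+\hat A_j^{-1}\xi_j$, where $\theta_j^\circ=\rho_j\hat A_j^{-1}b_j(W_j)$. Then
$$W_k=1+\sum_{j<k}V_j\theta_j^\circ+\sum_{j<k}V_j\hat A_j^{-1}\xi_j.$$
Here and below, sums start at $j=J/4$. The first sum has terms of $N$-norm $O(hN(W_j))$, and the second is a martingale. Since $K\varepsilon^2\lesssim1$, the quantities $z_k=\mathbb E\{N(W_k)^2\mid\text{group 1}\}$ satisfy $z_k\lesssim1+h\sum_{j<k}z_j$ on $\Omega$. Gronwall's inequality yields
$$\max_k\mathbb E\{N(W_k)^2\mid\text{group 1}\}\lesssim1\quad\text{on }\Omega.\tag{A12}$$

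Define population weights by $\bar W_{J/4}=1$, $\bar\theta_j=A_j^{-1}b_j(\bar W_j)$ and $\bar W_{j+1}=\bar W_j+V_j\bar\theta_j$. Then $\|\bar W_j\|\lesssim1$ and $\|\bar\theta_j\|\lesssim h$. Moreover,
$$\theta_j^\circ-\bar\theta_j=\hat A_j^{-1}\big\{\rho_jb_j(W_j-\bar W_j)+(\rho_j-1)b_j(\bar W_j)-(\hat A_j-A_j)\bar\theta_j\big\}.$$
By (A9) and Lemma A1(ii),
$$\mathbb E_\Omega\|\theta_j^\circ-\bar\theta_j\|^2\lesssim h^2\big(\mathbb E_\Omega\|W_j-\bar W_j\|^2+K\varepsilon^2\big).$$
Together with (A11) and (A12), this implies
$$\mathbb E_\Omega\|W_k-\bar W_k\|^2\lesssim K\varepsilon^2+h\sum_{j<k}\mathbb E_\Omega\|W_j-\bar W_j\|^2.$$
A second application of Gronwall's inequality gives
$$\mathbb E_\Omega\|\theta_j^\circ-\bar\theta_j\|^2\lesssim h^2K\varepsilon^2.\tag{A13}$$

*Step 3: the weights remove the selection.* Let $f$ be a coordinate of $Z(t_k)$, with $t_k>1/4$. Apply (A2) starting at time $1/4$, where the weight and the survival indicator both equal one. By (A1), (A3) and (A12), the last sum in (A2) has absolute expectation $O(\sqrt h)=O(\varepsilon)$ on $\Omega$.

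Choose $g_j=G_j\vartheta_j$ to approximate $M_j$ as in Lemma A1(iii). Define the linear functional
$$\lambda_j(\theta)=E[\mathbf 1_{j+1}(V_j\theta)(M_j-g_j)]+\langle(A_j-\hat A_j)\theta,\vartheta_j\rangle.$$
It depends only on group 1. By (A4) and (A9), $\mathbb E\lambda_j(\theta)^2\lesssim\varepsilon^2\|\theta\|^2$ for fixed $\theta$. Consequently $\mathbb E\|\lambda_j\|^2\lesssim K\varepsilon^2$. The estimating equation gives
$$\begin{aligned}D_j={}&\lambda_j(\bar\theta_j)+\lambda_j(\theta_j^\circ-\bar\theta_j)+(\rho_j-1)\Lambda_j(W_j,g_j)-\Lambda_j(W_j,M_j-g_j)\\&+\lambda_j(\hat A_j^{-1}\xi_j)+\langle\xi_j,\vartheta_j\rangle.\end{aligned}$$

By (A1), (A12), (A13) and the Cauchy–Schwarz inequality, the first four terms have absolute expectations on $\Omega$ of orders at most
$$h\varepsilon,\qquad hK\varepsilon^2,\qquad hn^{-1/2},\qquad h\varepsilon.$$
The last two terms are martingale differences. By (A11) and (A12), their second moments on $\Omega$ are $O(hK^2\varepsilon^4)$ and $O(h\varepsilon^2)$. There are at most $1/h$ indices, and $K\varepsilon\lesssim1$. Hence
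$$\mathbb E_\Omega\big|E[\mathbf 1_kW_kf]-Ef\big|\lesssim\varepsilon.\tag{A14}$$
For $t_k\le1/4$, the left side is zero.

*Step 4: the final average.* Given groups 1 and 2, the untruncated estimator (9) has mean $E[\mathbf 1_kW_k\bar Z_k]$. By Lemma A2, its variance is $O(\varepsilon^2N(W_k)^2)$. By (A5), $\|Z(t)-Z(s)\|\lesssim|t-s|^{1/2}$. Thus replacing $\bar Z_k$ by $Z(t_k)$, and $\mu(t)$ by $\mu(t_k)$, costs $O(\sqrt h)$ in expectation on $\Omega$.

Equations (A12) and (A14) now give the required bound on $\Omega$. Truncation cannot increase the error, and (A10) controls the contribution of $\Omega^c$.

Finally, (C7) shows that the average in $\hat\tau$ estimates $EZ^*(t)$ with bias $O(\sqrt h)$ and variance $O\{n^{-1}+(nmh)^{-1}\}=O(\varepsilon^2)$. □

**Proof of Theorem 4.** It suffices to take $d=1$, since further coordinates can be independent copies of the process $Z^\circ$ below. Let the errors be standard normal, and put $Z^*(t)=Z(t)1\{t<S\}$.

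Write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. We use Le Cam's two-point bound [21]. If two laws for one subject satisfy $H^2\le1/(4n)$, then under one of them any estimator has error at least half the distance between their parameters, with probability at least $1/4$. We construct one pair for each term in (7).

*Step 1: the trajectories.* With independent standard normal $\zeta_l$ and a Brownian motion $B$, let
$$Z^\circ(t)=\sum_{l<r}\frac{\zeta_lt^l}{l!}+\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\,dB(s).$$
Its covariance is the reproducing kernel of $\mathbb H$. In this proof, $h\le1/4$ is a number with $1/(2h)$ an integer, $\delta=\sqrt h$, and $K=\lceil\delta^{-1/a}\rceil$.

Using $K$ adjacent rescaled copies of a smooth bump, choose $\psi\in C_c^\infty(0,1/4)$ with $\int(\psi^{(r)})^2=1$ and $\|\psi^{(l)}\|_\infty\le C_lK^{l-r}$ for every $l$. Then
$$U=\int\psi^{(r)}\,dB=(-1)^r\int\psi^{(2r)}Z^\circ$$
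is standard normal. Since $\operatorname{Cov}(Z^\circ(t),U)=\psi(t)$, it is independent of $Z^\circ-U\psi$. For $\sigma=\pm1$, define
$$Z=Z^\circ+\sigma\delta X\chi,\qquad\chi(t)=(t-1/2)_+^r/r!.$$
In version A, take $X=U-1$. In version B, take $X=1$. Both versions are Gaussian and satisfy
$$\int|\mu_+-\mu_-|=2\delta\int\chi.\tag{A15}$$

Since $\|\chi\|_{\mathbb H}\le1$, the standard deviation of $\ell(Z)$ lies between $(1-\delta)\|\ell\|_{\mathbb H^*}$ and $(1+\delta)\|\ell\|_{\mathbb H^*}$. This gives (C4). For $u\ge1/4$, the variable $X$ is $\mathcal F_u$-measurable, and
$$E\{Z(t)\mid\mathcal F_u\}=\sum_{l<r}\frac{(t-u)^l}{l!}Z^{(l)}(u)+\sigma\delta X\,c(u,t),\qquad0\le c(u,t)\le1.$$
Condition (C5) follows because $\delta\|\psi^{(2r)}\|_{C^\nu}\lesssim\delta K^a\lesssim1$.

*Step 2: the intervention.* Retain a subject with probability $e^{(U^2-4)/2}1\{0\le U\le2\}$. Otherwise, intervene at a uniform time in $(1/4,1/2]$. The probability of retention is an absolute constant $p_0>0$. Among retained subjects, $U$ is uniform on $[0,2]$, so $|X|\le1$.

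Divide $(1/2,1]$ into blocks $I_1,\dots,I_{1/(2h)}$ of length $h$. On these blocks, given $U$, the process $Z^{(r-1)}$ is a Brownian motion with drift $x=\sigma\delta X$. Let $y_k$ be its increment over $I_k$. At the end of $I_k$, flag a retained subject who has not yet been flagged, with probability
$$(1-e^{-2xy_k})_+\le2\delta|y_k|.$$
For a subject flagged at block $k$, let $S$ be uniform on $I_{k+1}$. Set $S=\infty$ if there is no such block or no flag.

Relative to Wiener measure, the sub-probability density of an unflagged block is
$$e^{xy_k-x^2h/2}\min(1,e^{-2xy_k})=e^{-|xy_k|-x^2h/2}.\tag{A16}$$
This depends only on $|x|$. Thus the selection exactly conceals the sign of the drift in every unflagged block.

The mass of (A16) is $2\Phi(-|x|\sqrt h)\ge1-h$, where $\Phi$ is the standard normal distribution function. Hence $P(S=\infty)\ge p_0/2$. The rule satisfies (C1). Also, $q_t\le4$ on $(1/4,1/2]$, $q_t=0$ on $I_1$, and $q_t\le2\delta|y_k|/h$ on $I_{k+1}$. Therefore $\|q_t\|\lesssim1$.

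Example 1 now gives (C2) and (C3), and Gaussian moments give (C6). Condition (C7) follows from (C3) and (A5). Both laws thus belong to $\mathcal P$ for $L\ge L_0(r,\nu,d)$.

The effects are separated as well. For $t\le1/2$, $EZ^*(t)$ does not depend on $\sigma$. For $t\in I_k$, subjects unflagged through block $k$ make the same contribution under both signs, by (A16). The only other contributions come from subjects flagged at block $k-1$ or $k$. These are bounded by
$$2\delta(\|y_{k-1}\|+\|y_k\|)\|Z(t)\|\lesssim\delta^2,$$
with $y_0=0$. By (A15), $\int|\tau_+-\tau_-|\gtrsim\delta$ for sufficiently small $\delta$.

*Step 3: the distance between the data laws.* Use the triangular discrimination
$$\Delta(P,Q)=\frac12\int\frac{(p-q)^2}{p+q}.$$
It is jointly convex and satisfies $\Delta\le H^2\le2\Delta$. For normal laws with identity covariance, $H^2$ is at most one quarter of the squared distance between their means.

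Subjects who are not retained have the same data law under both signs. For a retained subject, reveal the following information $\mathcal K$, which can only increase the distance:

- the visit times, $|X|$, and $Z^\circ-U\psi$ on $[0,1/2]$;
- the flagged block $k$, if any, and $S$;
- the path of $Z$ from $1/2$ to the left endpoint of $I_k$, or to $1$ if there is no flag;
- the value of $U$, in version B only.

Let $s=\operatorname{sign}X$. By (A16), the law of $\mathcal K$ given $s$ depends on neither $s$ nor $\sigma$. In version A, $s$ is therefore a fair sign independent of $\mathcal K$.

Given $(\mathcal K,s)$, the measurements split into three independent parts. Those in $[0,1/4]$ have a normal law $P_s$. Those in $I_k\cup I_{k+1}$ before $S$ have a law $Q_{\sigma s}$, which is trivial if there is no flag. The law of the rest depends only on $\mathcal K$.

In version B, the conditional discrimination is $\Delta(Q_+,Q_-)$. In version A, the relevant densities are
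$$f_+=\tfrac12(p_+q_++p_-q_-),\qquad f_-=\tfrac12(p_+q_-+p_-q_+).$$
Their sum and difference factorize as $f_+\pm f_-=\tfrac12(p_+\pm p_-)(q_+\pm q_-)$. Consequently,
$$\Delta(f_+,f_-)=\Delta(P_+,P_-)\,\Delta(Q_+,Q_-).\tag{A17}$$
The means of $P_+$ and $P_-$ differ by $2|X|\psi(T)$ at a visit $T$. Thus $\Delta(P_+,P_-)\lesssim mK^{-2r}$.

To bound the second factor, let $O_k$ be the largest absolute deviation of $Z^{(r-1)}$ on $I_k\cup I_{k+1}$ from its value at the left endpoint. A block beyond time 1 is taken to be empty. The Taylor polynomial of degree $r-1$ at that endpoint is determined by $\mathcal K$. On the two blocks, $Z$ differs from it by at most $(2h)^{r-1}O_k$.

The laws $Q_\pm$ are normal location mixtures. By reflection, the conditional law of $O_k$ is the same for both signs. If $N_k$ visits fall in the two blocks, convexity gives
$$\Delta(Q_+,Q_-)\lesssim N_kh^{2r-2}E(O_k^2\mid\mathcal K).$$
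The visit times are independent of the paths and flags, and $EN_k\le2mh$. Averaging over retained subjects therefore gives
$$E\Delta(Q_+,Q_-)\lesssim mh^{2r-1}\sum_kE[1\{\text{flag at }k\}O_k^2]\lesssim mh^{2r-1}\sum_k\delta E[|y_k|O_k^2].$$
Brownian scaling yields $E[|y_k|O_k^2]\lesssim h^{3/2}$. There are $1/(2h)$ blocks and $\delta=\sqrt h$, so the last expression is $O(mh^{2r})$. With (A17), we obtain
$$H^2\lesssim m^2\delta^{4r+2r/a}\quad\text{in version A},\qquad H^2\lesssim m\delta^{4r}\quad\text{in version B}.$$
Choose $\delta$ within a factor of two of a sufficiently small multiple of $(nm^2)^{-a/\{2r(2a+1)\}}$ or $(nm)^{-1/(4r)}$, respectively. Le Cam's bound gives these two terms for both $\mu$ and $\tau$.

*Step 4: the parametric term.* Take $Z=Z^\circ+\sigma\delta$, with $\delta=1/(2\sqrt n)$. Independently of $Z$, let $S=\infty$ with probability $1/2$, and otherwise let $S$ be uniform on $(1/4,1/2]$. Both laws belong to $\mathcal P$ for $L\ge L_0$.

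Even the complete curves differ only by a shift of $\zeta_0$, so $H^2\le\delta^2$. The means differ by $2\delta$, and the effects differ by $\delta$ on $(1/2,1]$. This gives the term $n^{-1/2}$. Choosing the pair associated with the largest term of (7) completes the proof. □
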